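# FROC post-processing without independence: sharp limits on what low-order probabilities can achieve

Claude

*Autonomous unpublished manuscript*

**Abstract** Rosset, Perlich, Świrszcz, Melville and Liu gave a rule for re-ranking mammography candidates so as to optimize the patient-level FROC curve. Their analysis assumes exact probabilities and independent labels. We keep the exact probabilities and the independence of patients, but let the at most $K$ candidates of a patient be arbitrarily dependent. We compare a rule with the best ordering for the true joint law, through the worst-case ratio of the expected numbers of detected patients as the false alarm budget tends to infinity. Their rule loses a factor of exactly $K$. The smallest loss attainable from single-candidate probabilities is exactly $(1+\sqrt K)/2$, and a simple randomized rule attains it. If the joint law of every $k$ candidates is known, the smallest loss lies between $\sqrt K/(2k)$ and $\sqrt K/(2k)+20$. When $k=o(\sqrt K)$, there are populations in which every such rule has normalized area under the curve at most $1/2+o(1)$, although $1-o(1)$ is possible.

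**Keywords** Medical data mining · FROC · Model evaluation · Label dependence · Lower bounds

## 1 Introduction

In Task 1 of KDD Cup 2008, competitors ranked suspicious locations, called *candidates*, in mammography images. Credit was given for each malignant patient found, while a cost was paid for each benign candidate shown. Rosset et al. (2009) derived a post-processing rule for this measure, assuming exact probabilities and independent candidates. The rule did not help on the competition data, which they attributed to poor probability estimates. Elsewhere in their paper they note that candidates are not independent, since one lesion can produce several of them, and they try models that link neighboring candidates.

We ask how far post-processing can go when the probabilities are perfect and only independence within a patient fails. We also ask what is gained from perfect probabilities for pairs, triples or larger groups. Throughout, patients are independent and have at most $K$ candidates each. The loss factors below are worst-case limits for large false alarm budgets. We discuss three topics.

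*A lower bound* Every rule that uses only the joint laws of $k$ candidates at a time loses a factor of at least $\sqrt K/(2k)$. The same construction limits the two area measures of Rosset et al. (Sect. 3).

*The best use of single-candidate probabilities* For $k=1$ the optimal loss is exactly $(1+\sqrt K)/2$. The rule of Rosset et al. loses $K$, and every deterministic rule loses at least $K/2$ (Sect. 4).

*The value of modeling dependence* For every $k$ and $K$, the lower bound is attained up to an additive constant, by one random ordering that serves all budgets (Sect. 5). A bounded loss is therefore possible exactly when $k$ is at least of order $\sqrt K$.

### 1.1 Relation to earlier work

It is well known in information retrieval that ranking by probability (Robertson 1977) can fail when only the first relevant item counts (Chen and Karger 2006). Waegeman et al. (2014) study a question like ours for the F-measure. They show that inference under an independence assumption has worst-case regret approaching one, while quadratically many suitable parameters give an exact solution. Downie et al. (2022) maximize a general submodular function from its values on sets of size at most $k$. They show that the guarantee for choosing $s$ elements cannot exceed $k/s$.

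Our main technical source is the approximate inclusion–exclusion of Linial and Nisan (1990). For $k=O(\sqrt s)$, the $k$-wise intersections of $s$ events determine the probability of their union up to a factor of order $s/k^2$, and this order is tight. Our Lemma 4 uses their Chebyshev construction, and our Lemma 3 is a version of its dual. Their estimate suggests a loss of order $K/k^2$ for FROC. We show that the right answer is the square root of this, and we find the leading constant. The reduction to one patient at a time is a Lagrangian argument in the manner of Everett (1963). We know of no earlier minimax bounds for patient-level FROC under unknown dependence.

## 2 The setting: cohorts, rules and loss

A *cohort* consists of finitely many patients, each with at most $K\ge2$ candidates. Patient $i$ has a random set $M_i$ of malignant candidates, and she is malignant if $M_i\neq\emptyset$. The sets $M_i$ are independent, but each may have any law. We write $p_c$ for the probability that candidate $c$ is malignant and assume $p_c<1$. The odds of $c$ are $o_c=p_c/(1-p_c)$.

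An ordering $\pi$ of all candidates is chosen before the labels are seen. For an integer budget $b$, let $D(\pi,b)$ be the number of patients with a malignant candidate that is preceded by at most $b$ benign candidates. The *sensitivity* is $D(\pi,b)$ divided by the number of malignant patients, with $0/0=0$.

The FROC curve plots sensitivity against the number of false alarms. We normalize areas by their width. Thus AUFROC is the mean height of the whole curve, and fFROC is its mean height between 0.2 and 0.3 false alarms per image, with four images per patient.

A *rule of order $k$* receives the exact joint law of every set of at most $k$ candidates of each patient, and returns an ordering. It may randomize, and its running time is not restricted. We compare it with

$$\mathrm{OPT}(b)=\max_\pi \mathbb E\,D(\pi,b).$$

The *loss* of a rule $\mathcal A$ and the optimal limiting loss are

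$$L_b(\mathcal A)=\sup\frac{\mathrm{OPT}(b)}{\mathbb E\,D(\mathcal A,b)},\qquad \rho(K,k)=\inf_{\mathcal A\text{ of order }k}\ \limsup_{b\to\infty}L_b(\mathcal A).$$

The supremum is over cohorts with $\mathrm{OPT}(b)>0$. Large budgets are natural here, because at a fixed false alarm rate per image $b$ grows with the cohort. Table 1 summarizes the results.

**Table 1** Limiting worst-case loss

| Rule | Loss |
|---|---|
| Rosset et al. (2009) | $K$ |
| Any deterministic rule of order 1 | at least $K/2$ |
| Best rule of order 1 | $(1+\sqrt K)/2$ |
| Best rule of order $k$ | between $\sqrt K/(2k)$ and $\sqrt K/(2k)+20$ |

## 3 Limits of post-processing

### 3.1 Two patients who look alike

We start with an example for $k=2$. Let $\varepsilon$ be small, and let lesions occur in independent Poisson numbers. A candidate is malignant if some lesion marks it.

- A *clustered* patient has lesions at rate $4\varepsilon$. Each lesion marks each candidate independently with probability $1/2$.
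- A *diffuse* patient has lesions at rate $\varepsilon$ that mark all candidates. In addition, each candidate has lesions of its own at rate $\varepsilon$.

In both patients a given candidate is benign with probability $e^{-2\varepsilon}$, and a given pair is benign with probability $e^{-3\varepsilon}$. Their pairwise laws are therefore identical. Yet the clustered patient is malignant with probability below $4\varepsilon$, and the diffuse patient with probability about $(K+1)\varepsilon$.

It pays to examine every candidate of a diffuse patient, but only a few candidates of a clustered one. A rule of order 2 cannot tell which is which. The lower bound hides a small fraction of diffuse patients among clustered ones.

### 3.2 The lower bounds

**Theorem 1** *Every rule of order $k$, even one that is told the budget, satisfies*

$$\liminf_{b\to\infty}L_b\ge\frac{\sqrt K}{2k}.$$

*For $k=1$ the right side can be replaced by $(1+\sqrt K)/2$.*

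The next result concerns the areas themselves, including the random denominator in the sensitivity.

**Theorem 2** *Let $a=k/\sqrt K<1$ and $\eta>0$.*

*(a) There is a random cohort on which every rule of order $k$ has expected AUFROC at most $\frac12+a+\eta$, while an ordering based on the full laws has expected AUFROC at least $1-2a-\eta$.*

*(b) There is a random cohort on which every rule of order $k$ has expected fFROC at most $\frac52a+\eta$, while an ordering based on the full laws has expected fFROC at least $1-a-\eta$.*

So when $k$ is much smaller than $\sqrt K$, an almost perfect ranking can exist while every rule of order $k$ stays near chance level. All proofs are in the Appendix.

## 4 Optimal use of single-candidate probabilities

Number the candidates of a patient so that $p_1\ge p_2\ge\cdots$. Rosset et al. sort the whole cohort by the index

$$y_j=\frac{p_j}{1-p_j}\prod_{l<j}(1-p_l).$$

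Here and below, ties are broken by patient number and then by candidate number. When probabilities are small, the product barely discounts later candidates. The rule can then spend $K$ false alarms on copies of a single event.

**Proposition 1** *The index $y$ has $\lim_{b\to\infty}L_b=K$. Every deterministic rule of order 1 has $\liminf_{b\to\infty}L_b\ge K/2$.*

A better rule keeps the leading candidate of each patient and discounts the others by a random amount.

**Algorithm 1** Input: the probabilities $p_c$. Output: an ordering.

1. Set $\rho=(1+\sqrt K)/2$.
2. For each patient, independently:
   - (a) Give one most probable candidate $t$ the score $o_t$.
   - (b) Draw $\xi$ uniformly from $[0,1]$, and give every other candidate $c$ the score $o_c(1-\rho\xi)$.
3. Sort all candidates by decreasing score.

**Theorem 3** *For every cohort and every $b\ge1$, the ordering $\pi$ of Algorithm 1 satisfies*

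$$\mathbb E\,D(\pi,b)\ \ge\ \frac{1-3(K/b)^{1/3}}{\rho}\ \mathrm{OPT}(b)\tag{1}$$

*with $\rho=(1+\sqrt K)/2$. Hence $\rho(K,1)=(1+\sqrt K)/2$.*

The KDD Cup data had about 60 candidates per patient on average. For $K=60$, the limiting worst-case loss falls from 60 to about 4.37, and no rule of order 1 does better.

## 5 Optimal use of joint probabilities

### 5.1 Estimating the value of a set

Fix a patient with malignant set $M$, and put $m=k^2$. For a set $S$ of her candidates, let $f(S)=\Pr(M\cap S\ne\emptyset)$. A rule of order $k$ cannot in general compute $f(S)$, so we use a substitute.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $q_1(x)=x$, and for $s\ge2$ put

$$q_s(x)=\frac{T_k\!\left(\frac{s+1}{s-1}\right)-T_k\!\left(\frac{s+1-2x}{s-1}\right)}{T_k\!\left(\frac{s+1}{s-1}\right)+1}.$$

Define $g(\emptyset)=0$ and $g(S)=\mathbb E\,q_{|S|}(|M\cap S|)$. This is the expectation of a polynomial of degree at most $k$ in the labels, so a rule of order $k$ can compute it.

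A *sample* of $S$ is a uniformly random subset of $S$ of size $\min(|S|,m)$.

### 5.2 The algorithm

The rule has two parts. Samples from sets with large $g$ collect the value that the available information guarantees. Random exploration collects a share of any value that this information hides. We explore at two levels, which lets exploration also recover guaranteed value that the samples miss. This is what gives the sharp leading constant.

**Algorithm 2** Input: the joint laws of order $k$. Output: an ordering.

Set $\rho=\sqrt K/(2k)+20$ and $\kappa=1-1/\rho$. Score each patient as follows, with all random choices independent. Then sort all candidates by decreasing score.

1. If a most probable candidate $t$ has $p_t\ge1/\rho$, give it the score $\rho o_t$, give the others 0, and stop.
2. Add surely benign dummy candidates until there are $K$. Put $G=\max_Sg(S)$. If $G=0$, give all candidates the score 0, discard the dummies, and stop.
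3. Choose nonempty sets $B_1,B_2,\dots$, each maximizing $g$ among subsets of the candidates not yet chosen. Stop at the first $d$ for which $Z=B_1\cup\dots\cup B_d$ has at least $K/2$ elements. Put $U=Z\setminus B_d$ and $G'=g(B_d)$.
4. *Exploration.* For each $c$ draw $\xi_c$ uniformly from $[0,1]$. Offer $c$ the value $(G/m)(1-\rho\xi_c)$ if $c\in U$, and $(G'/m)(1-\rho\xi_c)$ otherwise.
5. *Samples.* For $j\ge0$ put $\mu_j=2^jG/m$. Let $A_j$ maximize $g(S)$ subject to
$$\mu_j\min(|S|,m)\le4g(S).\tag{2}$$
Offer $\mu_j$ to the members of a sample of $A_j$. Also offer $\mu_0$ to the members of a sample of $Z$.
6. The score of a candidate is its largest offer divided by $\kappa$. Discard the dummies.

The empty set always satisfies (2), and for large $j$ it is the only set that does. Step 5 is therefore finite.

**Theorem 4** *For all $k\ge1$, every cohort and every $b\ge1$, the ordering of Algorithm 2 satisfies (1) with $\rho=\sqrt K/(2k)+20$. Hence*

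$$\frac{\sqrt K}{2k}\le\rho(K,k)\le\frac{\sqrt K}{2k}+20 .$$

Algorithm 2 searches over subsets of a patient's candidates, so as written it takes time exponential in $K$. Its purpose is to show that Theorem 1 is sharp. We have not optimized the constant 20 or the finite-budget term in (1).

## 6 Conclusion

Exact candidate probabilities are not enough for near-optimal patient-level FROC when a patient's candidates are dependent. For independent patients and large budgets, the best worst-case loss is $(1+\sqrt K)/2$. Exact joint probabilities of order $k=o(\sqrt K)$ divide this loss by $k$, to first order. In particular, for large $K$ a perfect pairwise model only halves it.

These are worst-case statements, and we do not claim that they explain the outcome on the KDD Cup data. They do show that a better guarantee needs either assumptions on the dependence or another kind of input, such as direct estimates of the probability that a large set of candidates contains a malignancy.

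## Appendix: proofs

Notation, for a single patient (we add the subscript $i$ when needed):

- $\mathrm{fp}(S)=\sum_{c\in S}(1-p_c)$ is the expected number of benign candidates in $S$.
- $H(\lambda)=\max_S\,[f(S)-\lambda\,\mathrm{fp}(S)]$. Taking $S=\emptyset$ shows that $H\ge0$.
- $R(\lambda)$ is the set of candidates with score at least $\lambda$.

Scores are bounded, independent of the labels, and independent across patients. We call a patient's scores *$\rho$-certified* if

$$\rho\,\mathbb Ef(R(\lambda))-\lambda\,\mathbb E\,\mathrm{fp}(R(\lambda))\ge H(\lambda)\qquad\text{for all }\lambda>0.\tag{3}$$

The union bound gives

$$H(\lambda)\le\sum_c\big(p_c-\lambda(1-p_c)\big)_+ .\tag{4}$$

We first prove four lemmas.

**Lemma 1** *For every $\lambda\ge0$, $\ \mathrm{OPT}(b)\le\sum_iH_i(\lambda)+\lambda(b+K)$.*

*Proof* Fix an ordering. Let $S_i$ be the set of candidates of patient $i$ that are preceded by at most $b$ benign candidates of other patients. Then $S_i$ is independent of $M_i$, and patient $i$ is counted only if $M_i$ meets $S_i$. Hence

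$$\mathbb ED\le\sum_i\mathbb Ef_i(S_i)\le\sum_iH_i(\lambda)+\lambda\sum_i\mathbb E\,\mathrm{fp}_i(S_i).$$

By the same independence, the last sum is the expected number of benign candidates in $\bigcup_iS_i$. Each of these is preceded by at most $b+K-1$ benign candidates in all, so there are at most $b+K$ of them. □

**Lemma 2** *If the scores of every patient are $\rho$-certified, then sorting by score satisfies (1).*

*Proof* Put $\delta=(K/b)^{1/3}$. We may assume $\delta<1/3$. Put $b'=(1-\delta)b-K$, so that $b'-K=(1-\delta-2\delta^3)b>0$.

Let $R_i^+(\lambda)$ be the set of candidates of patient $i$ with score strictly above $\lambda$. Taking limits from the right shows that (3) also holds for $R_i^+(\lambda)$, for all $\lambda\ge0$. The function $\sum_i\mathbb E\,\mathrm{fp}_i(R_i^+(\lambda))$ is nonincreasing, right-continuous and eventually zero. Fix the least $\lambda\ge0$ at which it is at most $b'$.

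If $\lambda=0$, put $R_i=R_i^+(0)$. Otherwise $\sum_i\mathbb E\,\mathrm{fp}_i(R_i(\lambda))\ge b'$, and we replace $R_i^+(\lambda)$ by $R_i(\lambda)$ for $i=1,2,\dots$ in turn. Each replacement raises the expected total by at most $K$, so we can stop with a total in $[b'-K,b']$. Call the resulting sets $R_i$.

In both cases the $R_i$ are independent, and their union is an initial segment of the ordering. Summing (3) and applying Lemma 1 gives

$$\rho\sum_i\mathbb Ef_i(R_i)\ge\sum_iH_i(\lambda)+\lambda(b'-K)\ge\frac{b'-K}{b+K}\,\mathrm{OPT}(b).$$

Let $F_i$ be the number of benign candidates in $\bigcup_{l\ne i}R_l$. It is a sum of independent variables in $[0,K]$, with mean at most $b'$ and hence variance at most $Kb$. By Chebyshev's inequality,

$$\Pr(F_i>b-K)\le\frac{Kb}{(\delta b)^2}=\delta .$$

Patient $i$ is counted if $M_i$ meets $R_i$ and $F_i\le b-K$, and these two events are independent. Thus

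$$\rho\,\mathbb ED\ge(1-\delta)\,\frac{1-\delta-2\delta^3}{1+\delta^3}\,\mathrm{OPT}(b)\ge(1-3\delta)\,\mathrm{OPT}(b).\qquad\square$$

**Lemma 3** *Let $m=k^2$. There are functions $h_0,h_1$ with*

$$1\le h_0(s)\le m,\qquad s\le h_1(s)\le s+m-1\qquad(s\ge1),$$

*such that the following holds. For every $\varepsilon>0$ there are two laws on $K$ candidates, clustered ($l=0$) and diffuse ($l=1$), with $f(S)=1-e^{-\varepsilon h_l(|S|)}$, that agree on every set of at most $k$ candidates.*

*Proof* Put $\theta_j=\sin^2(j\pi/2k)$, so that $0=\theta_0<\dots<\theta_k=1$. For $j\ge1$, the $j$th Lagrange basis polynomial for these nodes has derivative

$$\frac1{\theta_j}\prod_{i\ge1,\ i\ne j}\frac{\theta_i}{\theta_i-\theta_j}$$

at zero, and this has sign $(-1)^{j-1}$. So there are weights $w_j>0$ such that

$$q'(0)=\sum_{j=1}^k(-1)^{j-1}w_j\,q(\theta_j)\quad\text{whenever }\deg q\le k\text{ and }q(0)=0.\tag{5}$$

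The polynomial $(1-T_k(1-2\theta))/2$ is 1 at the odd nodes and 0 at the even nodes, and its derivative at zero is $k^2$. Hence $\sum_{j\text{ odd}}w_j=m$. The polynomial $1-\prod_{j\ge1}(1-\theta/\theta_j)$ is 1 at all nonzero nodes, and its derivative at zero is at least 1. Hence $\sum_{j\text{ even}}w_j\le m-1$.

A lesion of kind $j$ marks each candidate independently with probability $\theta_j$. A clustered patient has a Poisson$(\varepsilon w_j)$ number of these for each odd $j$. A diffuse patient has a Poisson$(\varepsilon w_j)$ number for each even $j\ge2$, and each of her candidates has a Poisson$(\varepsilon)$ number of lesions marking it alone. All counts are independent. The stated formula for $f$ then holds with

$$h_0(s)=\sum_{j\text{ odd}}w_j\big(1-(1-\theta_j)^s\big),\qquad h_1(s)=s+\sum_{j\text{ even}}w_j\big(1-(1-\theta_j)^s\big).$$

For $s\le k$, applying (5) to $1-(1-\theta)^s$ gives $h_0(s)=h_1(s)$. By inclusion–exclusion, the two laws agree on any $k$ candidates. Also $h_0(s)\ge h_0(1)=h_1(1)\ge1$. The remaining bounds follow from the two weight sums. □

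**Lemma 4** *Put $\alpha_S=\min(1,\,m|M\cap S|/|S|)$ and $\alpha_\emptyset=0$.*

*(a) $0\le g(S)\le\mathbb E\,\alpha_S$ and $f(S)\le(1+|S|/m)\,g(S)$.*

*(b) Given $M$, a sample of $S$ meets $M$ with probability at least $\alpha_S/2$. If $|M\cap S|=1$, the probability is exactly $\alpha_S$.*

*Proof* (a) Let $s=|S|$. The cases $s\le1$ are immediate. For $s\ge2$, define $\psi>0$ by $\cosh2\psi=(s+1)/(s-1)$. Then

$$\sinh^2\psi=\frac1{s-1},\qquad\cosh^2\psi=\frac s{s-1},\qquad\tanh^2\psi=\frac1s .$$

We have $q_s(0)=0$. For $1\le x\le s$, the number $z=(s+1-2x)/(s-1)$ lies in $[-1,1]$, and

$$q_s(x)=\tanh^2k\psi+\frac{1-T_k(z)}{2\cosh^2k\psi}\ \in\ [\tanh^2k\psi,\ 1].$$

Therefore $g(S)\ge f(S)\tanh^2k\psi\ge0$. Since $\sinh k\psi\ge k\sinh\psi$, we have $\coth^2k\psi\le1+(s-1)/m$. This proves the bound on $f$.

Next, $|\sin k\omega|\le k|\sin\omega|$ gives $1-T_k(z)\le m(1-z)$. Together with $\tanh k\psi\le k\tanh\psi$ and $\cosh k\psi\ge\cosh\psi$, this yields

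$$q_s(x)\le\frac ms+\frac{m(x-1)}s=\frac{mx}s .$$

Hence $g(S)\le\mathbb E\,\alpha_S$.

(b) If $s\le m$, the sample is $S$ itself and both claims are clear. Otherwise put $N=|M\cap S|$. The sample misses $M$ with probability at most $(1-N/s)^m\le e^{-\alpha_S}\le1-\alpha_S/2$. If $N=1$, it meets $M$ with probability $m/s=\alpha_S$. □

*Proof (of Theorem 1)* Take $n$ patients from Lemma 3, each independently diffuse with probability $\varphi$ and otherwise clustered. All candidates have the same probability $p\le\varepsilon m$.

The input of a rule of order $k$ does not depend on the types, so its ordering is independent of both types and labels. After averaging over types, the patients are independent, and each has

$$\bar f(S)\le\varepsilon\big(m+\varphi(|S|-1)\big).$$

Apply Lemma 1 to this averaged cohort with $\lambda=\varepsilon\varphi/(1-p)$. Each patient has $H(\lambda)\le\varepsilon(m-\varphi)$, so the rule satisfies

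$$\mathbb ED\le\varepsilon\left[n(m-\varphi)+\frac{\varphi(b+K)}{1-p}\right].\tag{6}$$

Let $Y$ be the number of diffuse patients. An ordering that knows the types can begin with $\min(KY,b)$ of their candidates, and all of these lie within the budget. As $\varepsilon\to0$ with $n$ and $b$ fixed, this gives $\mathrm{OPT}(b)\ge\varepsilon\min(KY,b)-o(\varepsilon)$. A ratio of averages is at most the largest individual ratio, so

$$L_b\ge\frac{\mathbb E\min(KY,b)}{n(m-\varphi)+\varphi(b+K)}.\tag{7}$$

Since $L_b\ge1$, we may assume $k\le\sqrt K$. Choose $\varphi=k/\sqrt K$ and $n=\lceil b/(k\sqrt K)\rceil$. As $b\to\infty$, the numerator is $b-o(b)$ by the law of large numbers. The denominator is at most $2kb/\sqrt K+o(b)$. This proves the general bound.

For $k=1$, choose $\varphi=1/(1+\sqrt K)$ and $n=\lceil b/\sqrt K\rceil\le b$. Let the informed ordering begin with one candidate of every patient, followed by the other candidates of the diffuse patients. The numerator of (7) can then be replaced by $\mathbb E\min(n+(K-1)Y,\,b)$. This is $b-o(b)$, because $1+(K-1)\varphi=\sqrt K$. The denominator is $2b/(1+\sqrt K)+o(b)$. □

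*Proof (of Theorem 2)* Use the same random cohort with $\varphi=a$. We may add surely healthy patients, since they have $H=0$ and leave (6) unchanged. In this proof $o(1)$ refers to $n\to\infty$ followed by $\varepsilon\to0$, uniformly over rules and budgets.

Let $W$ be the number of malignant patients. It is binomial. Since $m=a^2K$, Lemma 3 gives

$$(1-o(1))\,\varepsilon naK\le\mathbb EW\le\varepsilon naK(1+a).$$

Because $0\le D\le W$,

$$\mathbb E\left|\frac DW-\frac D{\mathbb EW}\right|\le\frac{\mathbb E|W-\mathbb EW|}{\mathbb EW}\le(\mathbb EW)^{-1/2}=o(1).$$

By (6), every rule of order $k$ has expected sensitivity at most

$$a+\frac b{nK}+o(1)\tag{8}$$

for $b\le nK$. For larger $b$ this bound is trivial.

Now list the diffuse patients first, one after another. If $b\ge\lfloor anK\rfloor$, the first $\min(Y,\lfloor an\rfloor)$ of them lie entirely within the budget. Then $\mathbb ED\ge(1-o(1))\,\varepsilon naK$, and the expected sensitivity is at least

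$$\frac1{1+a}-o(1).\tag{9}$$

(a) Add no healthy patients. AUFROC is the mean sensitivity over $0\le b<F$, where $F$ is the number of benign candidates. (If $F=0$, give it any value in $[0,1]$.) Replacing $F$ by $nK$ changes this mean by at most $1-F/(nK)$, whose expectation is $p=o(1)$. Averaging (8) gives at most $\frac12+a+o(1)$. Averaging (9) gives at least $(1-a)/(1+a)-o(1)\ge1-2a-o(1)$.

(b) Add healthy patients until there are $\lceil\frac54anK\rceil$ in all, which is possible because $aK=k\sqrt K\ge1$. The budgets in the fFROC window then lie between $\lfloor anK\rfloor$ and $\frac32anK+2$. On this window (8) is at most $\frac52a+o(1)$, and (9) is at least $1-a-o(1)$. □

*Proof (of Proposition 1)* We first show that the scores $y$ are $K$-certified. If $\lambda>o_1$, then $R(\lambda)=\emptyset$, and $H(\lambda)=0$ by (4). Otherwise $R=R(\lambda)$ contains the leading candidate, and each $c\in R$ has $\lambda\le y_c\le o_c$. By (4),

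$$H(\lambda)+\lambda\,\mathrm{fp}(R)\le\sum_cp_c\le Kp_1\le Kf(R).$$

Lemma 2 now gives $\limsup L_b\le K$.

For the reverse inequality take $b$ patients. Let all $K$ candidates of patient $i$ share one label, malignant with probability $\varepsilon(1+i\sqrt\varepsilon)$. Her indices equal this probability up to a factor $1+O(\varepsilon)$, so for small $\varepsilon$ the rule lists whole patients one after another. Two patients are malignant together with probability $O(\varepsilon^2)$. A sole malignant patient in place $j$ is counted only if $K(j-1)\le b$. Hence $\mathbb ED\le\varepsilon(b/K+1)+o(\varepsilon)$. Listing one candidate per patient gives $\mathrm{OPT}(b)\ge\varepsilon b$. Thus $L_b\ge b/(b/K+1)$, which tends to $K$.

Finally, consider a deterministic rule of order 1. Take $n=\lceil(2b+1)/K\rceil$ patients with $K$ candidates each, all of probability $\varepsilon$. This fixes the ordering. Let $P$ be its first $b+1$ candidates. In each patient, let the candidates in $P$ share one label, and let all other labels be independent of it and of each other.

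A detection outside $P$ also requires a malignancy in $P$, so $\mathbb ED\le n\varepsilon+O(\varepsilon^2)$. Listing $b$ candidates outside $P$ first gives $\mathrm{OPT}(b)\ge b\varepsilon-O(\varepsilon^2)$. Thus $L_b\ge b/n$, which tends to $K/2$. □

*Proof (of Theorem 3)* By Lemma 2 and Theorem 1 it suffices to prove (3). If $\lambda>o_t$, both sides are zero by (4). So let $\lambda\le o_t$ and $R=R(\lambda)$.

Put $r_c=(1-\lambda/o_c)_+/\rho$, with $r_c=0$ if $p_c=0$. Then $t\in R$, every $c\ne t$ lies in $R$ with probability $r_c$, and $r_t$ is the largest of the $r_c$. Taking an empty maximum to be zero, we get

$$\Pr(R\cap M\ne\emptyset\mid M)\ge(1-r_t)\mathbf 1\{t\in M\}+\max_{c\in M}r_c .$$

For every $S$, almost surely,

$$\rho\max_{c\in M}r_c\ge\mathbf 1\{M\cap S\ne\emptyset\}-\sum_{c\in M\cap S}\frac\lambda{o_c}.$$

The right side has expectation at least $f(S)-\lambda\,\mathrm{fp}(S)$. Since $\rho r_tp_t=p_t-\lambda(1-p_t)$, it follows that

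$$\rho\,\mathbb Ef(R)\ge(\rho-1)p_t+\lambda(1-p_t)+H(\lambda).$$

For $c\ne t$ with $p_c>0$,

$$\lambda(1-p_c)r_c=\frac{p_c}\rho\cdot\frac\lambda{o_c}\Big(1-\frac\lambda{o_c}\Big)_+\le\frac{p_t}{4\rho}.$$

Therefore

$$\lambda\,\mathbb E\,\mathrm{fp}(R)\le\lambda(1-p_t)+\frac{(K-1)p_t}{4\rho}.$$

Our choice of $\rho$ satisfies $4\rho(\rho-1)=K-1$, so subtracting gives (3). □

*Proof (of Theorem 4)* Again it suffices to prove (3). Put $\sigma=\sqrt K/(2k)$, so that $K=4m\sigma^2$, $\rho=\sigma+20$ and $\kappa\ge0.95$.

Suppose the algorithm stops in Step 1. Every nonempty $S$ has

$$f(S)-\lambda\,\mathrm{fp}(S)\le1-\lambda(1-p_t)\le\rho p_t-\lambda(1-p_t).$$

The left side of (3) equals $(\rho p_t-\lambda(1-p_t))_+$, so (3) holds. If the algorithm stops in Step 2, then $f=0$ by Lemma 4, and (3) is trivial.

In the remaining case $\kappa|S|\le\mathrm{fp}(S)\le|S|$ for all $S$. Put $\mu=\kappa\lambda$, and let $R$ be the set of candidates, dummies included, with an offer of at least $\mu$. It suffices to prove, for every $S$,

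$$\rho\,\mathbb Ef(R)-\frac\mu\kappa\,\mathbb E|R|\ \ge\ f(S)-\mu|S|.\tag{10}$$

Note that $g(A_j)$ is nonincreasing in $j$. Also $g(A_0)=G$, since $B_1$ satisfies (2) for $j=0$.

**Case 1: $\mu>\mu_0$.** Choose $j\ge1$ with $\mu_j/2<\mu\le\mu_j$, and put $\gamma=g(A_j)$. Then $R$ is the union of the samples of $A_l$ for $l\ge j$. By Lemma 4 and (2),

$$\mathbb Ef(R)\ge\frac\gamma2,\qquad\mu|R|\le\mu_j\sum_{l\ge j}\frac{4\gamma}{\mu_l}=8\gamma .$$

The left side of (10) is thus at least $(\rho/2-8/\kappa)\gamma\ge\gamma$.

Suppose the right side is positive. Lemma 4 gives

$$\mu<g(S)\Big(\frac1{|S|}+\frac1m\Big)\le\frac{2g(S)}{\min(|S|,m)}.$$

So $S$ satisfies (2), and $g(S)\le\gamma$. As $g(S)/m\le\mu_0<\mu$, Lemma 4 also gives $f(S)-\mu|S|\le g(S)\le\gamma$. This proves (10).

**Case 2: $\mu\le\mu_0$.** Put

$$u=\frac{\mu m}G,\qquad u'=\min\Big(1,\frac{\mu m}{G'}\Big),\qquad r=\frac{1-u}\rho,\qquad r'=\frac{1-u'}\rho,$$

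with $u'=1$ if $G'=0$. Also put

$$\tau=\sigma^2r',\qquad\beta=\frac\tau{1+\tau}.$$

Call a candidate *explored* if its offer in Step 4 is at least $\mu$. This has probability $r$ inside $U$ and $r'\le r$ outside $U$. The set $R$ consists of the explored candidates and all the samples. Let $\ell(M)$ be the largest exploration probability of a member of $M$, with $\ell(\emptyset)=0$.

*The gain.* Fix a nonempty $M$ and a member $c^*$ attaining $\ell(M)$. Consider three independent events:

- $E_1$: $c^*$ is explored.
- $E_2$: the sample of $A_0$ meets $M$.
- $E_3$: the sample of $Z$ meets $M$, or a member of $M\cap Z$ other than $c^*$ is explored.

By Lemma 4, $\Pr(E_2)\ge\alpha_{A_0}/2$. We claim that $\Pr(E_3)\ge\beta\alpha_Z$. Put $N=|M\cap Z|$. For $N\le1$ the claim follows from Lemma 4(b). For $N\ge2$, at least $N/2$ members of $M\cap Z$ differ from $c^*$. Since $|Z|\ge K/2$, we have $\tau\alpha_Z\le r'N/2$. Hence

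$$\Pr(E_3)\ge1-e^{-r'N/2}\ge1-e^{-\tau\alpha_Z}\ge(1-e^{-\tau})\alpha_Z\ge\beta\alpha_Z .$$

It follows that

$$\Pr(E_2\cup E_3)\ge1-\Big(1-\frac{\alpha_{A_0}}2\Big)(1-\beta\alpha_Z)\ge\frac{\alpha_{A_0}+\beta\alpha_Z}2 .$$

Since $\Pr(E_1)=\ell(M)\le1/\rho$, the set $R$ meets $M$ with probability at least $\ell(M)+\kappa(\alpha_{A_0}+\beta\alpha_Z)/2$.

We now average over $M$. Lemma 4 gives $\mathbb E\,\alpha_{A_0}\ge G$. By concavity of $\min(1,\cdot)$,

$$\mathbb E\,\alpha_Z\ge\sum_{l\le d}\frac{|B_l|}{|Z|}\,\mathbb E\,\alpha_{B_l}\ge\sum_{l\le d}\frac{|B_l|}{|Z|}\,g(B_l)\ge G'.$$

Therefore

$$\rho\,\mathbb Ef(R)\ge\rho\,\mathbb E\,\ell(M)+\frac{\rho-1}2\,(G+\beta G').\tag{11}$$

*The comparison set.* If $M$ meets $U$, then $\rho\ell(M)=1-u$. For every nonempty $M$ we have $\rho\ell(M)\ge1-u'$. Hence

$$f(S)-\rho\,\mathbb E\,\ell(M)\le u\,f(S\cap U)+u'f(S\setminus U).$$

By Step 3, $g(S\cap U)\le G$ and $g(S\setminus U)\le G'$. Both $uG/m$ and $u'G'/m$ are at most $\mu$. Lemma 4 therefore gives

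$$f(S)-\mu|S|\le\rho\,\mathbb E\,\ell(M)+2G.\tag{12}$$

*The cost.* By (2), the sample of $A_j$ has at most $m\min(1,2^{2-j})$ members. Together with the sample of $Z$, the samples have at most $5m$ members. They contribute at most $5G/\kappa$ to $(\mu/\kappa)\mathbb E|R|$.

Since $|U|<K/2$ and $r\ge r'$, the expected number of explored candidates is at most $K(r+r')/2$. Using $\rho-1\ge\sigma$ and $4/\kappa\le5$, we have

$$\frac{\mu Kr}\kappa=\frac{4\sigma^2u(1-u)}{\rho-1}\,G\le\sigma G,\qquad\frac{\mu Kr'}\kappa=\frac{4\sigma^2u'(1-u')}{\rho-1}\,G'\le\min(\sigma,5\tau)\,G'.$$

We claim that $\min(\sigma,5\tau)\le(\rho-1)\beta$. If $1+\tau\le(\rho-1)/5$, then $(\rho-1)\beta\ge5\tau$. Otherwise

$$(\rho-1)\beta=\rho-1-\frac{\rho-1}{1+\tau}>\rho-6\ge\sigma .$$

Thus

$$\frac\mu\kappa\,\mathbb E|R|\le\frac{5G}\kappa+\frac{\sigma G}2+\frac{\rho-1}2\,\beta G'.\tag{13}$$

By (11), (12) and (13), the left side of (10) exceeds the right side by at least

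$$\Big(\frac{\rho-1-\sigma}2-2-\frac5\kappa\Big)G=\Big(7.5-\frac5\kappa\Big)G\ge0.\qquad\square$$
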